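\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}

\title{A convergence bound for conjugate gradient with
stochastic rounding beyond the limit $u\kappa<1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\renewcommand\b{{\bf b}}
\newcommand\g{{\bf g}}
\newcommand\h{{\bf h}}
\newcommand\p{{\bf p}}
\newcommand\ph{\hat{\bf p}}
\newcommand\q{{\bf q}}
\renewcommand\r{{\bf r}}
\newcommand\s{{\bf s}}
\renewcommand\t{{\bf t}}
\renewcommand\v{{\bf v}}
\newcommand\w{{\bf w}}
\newcommand\x{{\bf x}}
\newcommand\xb{\bar{\bf x}}
\newcommand\y{{\bf y}}
\newcommand\z{{\bf z}}
\newcommand\one{{\bf 1}}
\newcommand\bxi{\boldsymbol{\xi}}
\newcommand\bdel{\boldsymbol{\delta}}
\newcommand\bzeta{\boldsymbol{\zeta}}
\newcommand\E{{\mathbb{E}}}
\newcommand\fl{{\rm fl}}
\newcommand\eps{\epsilon}
\newcommand\nrm[1]{\Vert #1\Vert}

\newtheorem{theorem}{Theorem}
\newcommand{\eref}[1]{$(\ref{#1})$}

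\begin{document}
\maketitle

\begin{abstract}
Convergence bounds for the conjugate gradient method (CG) in floating
point require $u\kappa$ to be small, where $u$ is the machine precision
and $\kappa$ is the condition number of the positive definite matrix $A$.
We show that stochastic rounding replaces $u\kappa$ by
$u\sqrt{\kappa\omega}$, where
$\omega=\nrm{A}\max_i(A^{-1})_{ii}$ lies in $[1,\kappa]$.
Assume that $A$ has a bounded number of nonzeros per row, that the data
are stored exactly, that inner products and the sum forming the iterate
are evaluated pairwise, and that there is no overflow or underflow.
If $u\sqrt{\kappa\omega}$ is smaller than $\eps$ by a polylogarithmic
factor, then with high probability CG reduces the energy norm of the true
error by a factor $\eps$ in $O(\sqrt{\kappa}\log(\kappa/\eps))$ iterations.

For the Laplacian on a square or cubic grid and a fixed accuracy, it
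follows that $\frac12\log_2\kappa+O(\log\log\kappa)$ significand bits
suffice. At this precision the matrix is numerically singular. The
coefficient $\frac12$ is optimal for any method that returns a
floating-point vector. With round-to-nearest, CG can fail with about
$\log_2\kappa$ bits even when $\omega$ is bounded.

The proof combines a one-step potential, in the manner of Karimi and
Vavasis, with three quantities that an exact CG step conserves from an
arbitrary state. It also gives a convergence bound for CG with unbiased
noise in the matrix-vector products.
\end{abstract}

\section{Conjugate gradient in low precision}

Let $A$ be an $n\times n$ symmetric positive definite matrix with extreme
eigenvalues $\ell\le L$, and let $\kappa=L/\ell$. The conjugate gradient
method (CG) of Hestenes and Stiefel \cite{HS} approximates the minimizer
$\x^*=A^{-1}\b$ of $f(\x)=\x^TA\x/2-\b^T\x$. We write $\nrm{\x}$ for the
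Euclidean norm and $\nrm{\x}_M=(\x^TM\x)^{1/2}$, so that
$f(\x)-f(\x^*)=\nrm{\x-\x^*}_A^2/2$. In exact arithmetic,
$O(\sqrt\kappa\log(1/\eps))$ iterations reduce this error by a factor
$\eps$. We ask how large the machine precision $u$ may be before
this behavior is lost.

The answers known to us all require $u\kappa<1$. Building on Paige
\cite{Paige}, Greenbaum \cite{Greenbaum} related floating-point CG to
exact CG on a larger matrix with eigenvalues in small intervals around
those of $A$. Musco, Musco and Sidford \cite{MMS} give related bounds for
the Lanczos method. The intervals have width at least of order $uL$, so
they reach zero once $u\kappa$ is large. The recent analysis of Bake,
Carson and Ma \cite{BCM} assumes that $n^{3/2}u\kappa$ is small.
Sinha \cite{Sinha} gives a two-dimensional example in which the necessary
precision grows with $\kappa$. Further questions on the precision needed
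by CG are collected in \cite[\S2.6]{Simons}. The obstacle is easy to see:
if $u\kappa>1$, then the computed product $A\p$ may have no correct digit.

Karimi and Vavasis \cite{KV16,KV17} obtained the rate of exact CG from a
potential that decreases on each step, without using optimality over
Krylov spaces. They suggested in \cite{KV16} that such an argument might
survive noisy matrix-vector products, a setting studied in
\cite{SS,vdES,GSTT}. We carry out this suggestion for errors of mean zero
and find that it reaches beyond $u\kappa<1$.

Rounding errors have mean zero under {\em stochastic rounding}, which is
reviewed in Section~\ref{sec:sr}. Our bound depends on $A$ through
$\kappa$ and the number
\begin{equation}
\omega=L\cdot\max_i\,(A^{-1})_{ii},\qquad 1\le\omega\le\kappa.
\label{eq:omega}
\end{equation}
Throughout, $C$ denotes an absolute constant whose value may change
between occurrences.

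\begin{theorem}
Suppose that $A$ has at most $m$ nonzeros in each row, that the entries of
$A$ and $\b\ne{\bf 0}$ are floating-point numbers, and that
$0<\eps\le1/2$. Run CG from $\x_0={\bf 0}$ with stochastic rounding and
without overflow or underflow. Evaluate the inner products and the sums
forming $\x_k$ pairwise, as in Section~\ref{sec:cg}. Let $T$ be the first
index at which the updated residual satisfies
$\nrm{\r_T}\le\eps\nrm{\b}/\sqrt\kappa$. Then, with probability at least
\begin{equation}
1-\frac{Cm^2\,u^2\kappa\omega\,\log^4(2n\kappa/\eps)}{\eps^2},
\label{eq:prob}
\end{equation}
there is no breakdown before step $T$, and
\begin{align}
T&\le\left\lceil16\sqrt\kappa\,\log(2\kappa/\eps)\right\rceil,
\label{eq:main1}\\
\nrm{\x_k-\x^*}_A&\le
\left(2e^{-k/(16\sqrt\kappa)}+\eps\right)\nrm{\x^*}_A
\qquad(0\le k\le T),
\label{eq:main2}\\
\nrm{\x_T-\x^*}_A&\le2\eps\nrm{\x^*}_A.
\label{eq:main3}
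\end{align}
\label{thm:main}
\end{theorem}

We also treat the customary running sum for $\x_k$. In that case
\eref{eq:main2} and \eref{eq:main3} hold with $\sqrt\ell\,\nrm{\cdot}$ in
place of $\nrm{\cdot}_A$ on their left-hand sides. Moreover,
\eref{eq:main3} holds as written if the failure probability is increased
by $Cu^2\kappa^{3/2}\log^2(2\kappa/\eps)/\eps^2$.

The gain over $u\kappa<1$ is largest when $\omega$ is small, as it is for
the standard model problems. Below, $B$ is the number of significand bits,
$u=2^{1-B}$, and $\one$ is the vector of ones.

\begin{theorem}
In (a) and (b), let $A$ be the five-point or seven-point Dirichlet
Laplacian on a square or cubic grid.
\begin{enumerate}
\item[(a)] For fixed $\eps$, some
$B=\frac12\log_2\kappa+O(\log\log\kappa)$ makes the probability
\eref{eq:prob} at least $0.99$.
\item[(b)] If $\b=\one$ and some floating-point vector $\x$ satisfies
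$\nrm{\x-\x^*}_A\le\nrm{\x^*}_A/2$, then $B\ge\frac12\log_2\kappa-C$.
\item[(c)] For every $B\ge7$ there are floating-point data $A,\b$ with
$m=7$, $\omega\le C$, $\kappa=1+3/u$ and $n\le8/u$ on which the method of
Section~\ref{sec:cg} with round-to-nearest produces $\r_1={\bf 0}$ and
$\x_1=\frac34\x^*$.
\end{enumerate}
\label{thm:grid}
\end{theorem}

On the data of part (c), Theorem~\ref{thm:main} with $\eps=u^{1/3}$ shows
that stochastic rounding attains relative error $2u^{1/3}$ with
probability tending to one as $u\to0$. Thus the improvement comes from
the rounding mode and not only from the restriction on $\omega$.

The same proof gives the following statement about noisy products.

\begin{theorem}
Let $\b\ne{\bf 0}$ and $0<\eps\le1/2$. Run CG from $\x_0={\bf 0}$ in exact
arithmetic, except that each product $A\p$ is returned as $A\p+\bdel$.
Suppose that, conditionally on the past, $\E\bdel={\bf 0}$ and
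$\E\nrm{\bdel}_{A^{-1}}^2\le\eta^2\ell\nrm{\p}^2$. Then the conclusions of
Theorem~\ref{thm:main} hold with probability at least
$1-C\eta^2\log(2\kappa/\eps)/\eps^2$.
\label{thm:noise}
\end{theorem}

Several ingredients have precedents. Connolly, Higham and Mary \cite{CHM}
used the martingale structure of stochastic rounding to improve the
dimensional factors in backward error bounds. Croci and Giles \cite{CrG}
showed, for time stepping of the heat equation, that spatially independent
rounding errors do less harm in two and three dimensions than in one. The
number $\omega$ expresses the same effect. Gratton et al.\ \cite{GSTT}
measure inexact products in the $A^{-1}$-norm, as we do. A condition on
$u\sqrt\kappa$ appears in the analysis of mixed-precision multigrid by
McCormick, Benzaken and Tamstorf \cite{MBT}, where outer residuals are
computed in higher precision. The particular difficulty with CG is that
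its coefficients depend nonlinearly on all earlier errors, and that it
never corrects a loss of orthogonality or conjugacy.

Sections~\ref{sec:sr} and \ref{sec:cg} describe the arithmetic and the
algorithm. Section~\ref{sec:model} places rounding and noisy products in
one error model. Sections~\ref{sec:pot}--\ref{sec:cvg} prove convergence
in that model, and Section~\ref{sec:fp} deduces Theorem~\ref{thm:main}.
Section~\ref{sec:grid} proves Theorem~\ref{thm:grid}, and
Section~\ref{sec:disc} lists limitations and open questions.

\section{Stochastic rounding}
\label{sec:sr}

We use binary floating-point numbers with $B$ significand bits and
unbounded exponent. Suppose that the exact result $a$ of an operation lies
strictly between adjacent floating-point numbers $a_-<a_+$. Stochastic
rounding returns $\fl(a)=a_+$ with probability $(a-a_-)/(a_+-a_-)$ and
$\fl(a)=a_-$ otherwise, using fresh randomness for every operation.
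Representable results are returned unchanged. Hence
$$\E\,\fl(a)=a,\qquad|\fl(a)-a|\le u|a|.$$

Consider a sum of products $\sum_{i=1}^ja_ib_i$ evaluated along a fixed
binary tree of depth $h$, where $(h+1)u\le1/2$. Put $S=\sum_i|a_ib_i|$.
The total error $e$ is the sum of the errors of the $2j-1$ operations.
These are martingale differences, each of size at most $2uS$. Together
with the usual worst-case bound $|e|\le((1+u)^{h+1}-1)S$, this gives
\begin{equation}
\E e=0,\qquad \E e^2\le8ju^2S^2,\qquad|e|\le2(h+1)uS.
\label{eq:sum}
\end{equation}
Compare \cite{CHM}. Pairwise summation means that the tree is balanced, so
that $h=\lceil\log_2j\rceil$.

The number $\omega$ enters through one observation. If a random vector
$\bdel$ has uncorrelated entries of mean zero, then
\begin{equation}
\E\nrm{\bdel}_{A^{-1}}^2=\sum_i(A^{-1})_{ii}\,\E\delta_i^2
\le\frac{\omega}{L}\,\E\nrm{\bdel}^2.
\label{eq:diag}
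\end{equation}
For an arbitrary vector the corresponding factor is $\kappa/L$.

\section{Conjugate gradient method}
\label{sec:cg}

We analyze the recurrence of \cite{HS}, with no restarts,
reorthogonalization or residual replacement.
\begin{align*}
&\mbox{\bf CG method}\\
&\r_0:=\b;\quad\ph_0:=\b\\
&\mbox{for }k:=0,1,2,\ldots\\
&\qquad\q_k:=A\ph_k\\
&\qquad D_k:=\ph_k^T\q_k\\
&\qquad\alpha_k:=(\r_k^T\r_k)/D_k\\
&\qquad\r_{k+1}:=\r_k-\alpha_k\q_k\\
&\qquad\beta_k:=(\r_{k+1}^T\r_{k+1})/(\r_k^T\r_k)\\
&\qquad\ph_{k+1}:=\r_{k+1}+\beta_k\ph_k\\
&\qquad\x_{k+1}:=\alpha_0\ph_0+\cdots+\alpha_k\ph_k\\
&\mbox{end}
\end{align*}
In floating point, every scalar operation is rounded separately to $B$
bits. The hat marks the direction as stored. Each entry of $\q_k$ is
summed in any fixed order, and inner products are summed pairwise. The
iterates $\x_k$ do not feed back into the recurrence. Summing them
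pairwise takes $O(\log k)$ vectors of storage, whereas the running sum
$\x_{k+1}:=\x_k+\alpha_k\ph_k$ takes one. A {\em breakdown} is a step with
$D_k\le0$.

\section{Unified error model}
\label{sec:model}

Fix $0<\eps\le1/2$ and $\eta>0$, and set
$$\Lambda=\log(2\kappa/\eps),\qquad
K=\lceil16\sqrt\kappa\Lambda\rceil,\qquad
\nu=\eta/\sqrt{\kappa\Lambda}.$$
Note that $\Lambda>1$. We abbreviate the exact quantities
$$\rho_k=\nrm{\r_k}^2,\qquad F_k=\nrm{\r_k}_{A^{-1}}^2,\qquad
a_k=\nrm{\p_k}_A.$$
In particular $F_0=\nrm{\x^*}_A^2$. The following recurrence has random
vector errors $\bxi_k,\bdel_k$ and random scalar errors
$\mu_k,\theta_k,\theta_k'$.
\begin{align*}
&\mbox{\bf Perturbed CG}\\
&\r_0:=\b;\quad\y_0:={\bf 0};\quad\xb_0:={\bf 0}\\
&\mbox{for }k:=0,1,2,\ldots\\
&\qquad\p_k:=\r_k+\rho_k\y_k\\
&\qquad\ph_k:=\p_k+\bxi_k\\
&\qquad\alpha_k:=(1+\theta_k)\rho_k/(\ph_k^TA\ph_k+\mu_k)\\
&\qquad\r_{k+1}:=\r_k-\alpha_k(A\ph_k+\bdel_k)\\
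&\qquad\y_{k+1}:=(1+\theta_k')\ph_k/\rho_k\\
&\qquad\xb_{k+1}:=\xb_k+\alpha_k\ph_k\\
&\mbox{end}
\end{align*}
With all errors zero, this is exact CG. Breakdown means that the
denominator of $\alpha_k$ is not positive, and $T$ is defined as in
Theorem~\ref{thm:main}. We call $(\r_k,\y_k)$ the {\em state}. We write
$\E_k$ for expectation conditional on the history before step $k$, which
determines this state.

We impose conditions on the errors only at steps where $\r_k\ne{\bf 0}$ and
\begin{equation}
\nrm{\r_k}\le2\nrm{\p_k},\qquad a_k^2\le2L\rho_k.
\label{eq:regular}
\end{equation}
At such steps we require
\begin{align}
&\E_k\bxi_k={\bf 0},\qquad\E_k\bdel_k={\bf 0},\qquad\E_k\mu_k=0,
\label{eq:E1}\\
&\E_k\nrm{\bdel_k}_{A^{-1}}^2\le\eta^2\ell\nrm{\p_k}^2,\qquad
\E_k\mu_k^2\le\eta^2\ell\nrm{\p_k}^2a_k^2,
\label{eq:E2}\\
&\nrm{\bxi_k}\le\nu\nrm{\p_k},\qquad|\theta_k|\le\nu,\qquad
|\theta_k'|\le\nu.
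\label{eq:E3}
\end{align}
The errors within a step may depend on each other, and
$\theta_k,\theta_k'$ may be biased.

\begin{theorem}
Under \eref{eq:E1}--\eref{eq:E3}, with probability at least
$1-C\eta^2\Lambda/\eps^2$ there is no breakdown before step $T$, we have
$T\le K$, and for all $k\le T$,
\begin{align}
F_k&\le4e^{-k/(8\sqrt\kappa)}F_0,\label{eq:rate}\\
\nrm{\b-A\xb_k-\r_k}_{A^{-1}}&\le(\eps/2)\sqrt{F_0},\label{eq:gap}\\
\sum_{j<k}\nrm{\alpha_j\ph_j}&\le36\sqrt{\Lambda F_0/\ell}.\label{eq:path}
\end{align}
\label{thm:model}
\end{theorem}

The definition of $T$ gives
$F_T\le\rho_T/\ell\le\eps^2\rho_0/L\le\eps^2F_0$. Since
$\nrm{\xb_k-\x^*}_A=\nrm{\b-A\xb_k}_{A^{-1}}$, the theorem yields
\begin{equation}
\frac{\nrm{\xb_k-\x^*}_A}{\nrm{\x^*}_A}\le
2e^{-k/(16\sqrt\kappa)}+\frac\eps2\quad(k\le T),\qquad
\frac{\nrm{\xb_T-\x^*}_A}{\nrm{\x^*}_A}\le\frac{3\eps}2.
\label{eq:xbar}
\end{equation}
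Theorem~\ref{thm:noise} is the case $\bxi_k={\bf 0}$,
$\theta_k=\theta_k'=0$, $\mu_k=\p_k^T\bdel_k$. There the second half of
\eref{eq:E2} follows from the first by the Cauchy--Schwarz inequality.

\section{A potential and three conserved quantities}
\label{sec:pot}

In this section and the next we drop the index $k$ and mark the following
state by $+$. To any state $(\r,\y)$ we attach the numbers
\begin{align*}
\tau&=\r^T\y,\\
\sigma&=\p^TA\y/L,\\
\chi&=\ell\left[(1+2\tau)\,\r^TA^{-1}\y-F\nrm{\y}^2\right].
\end{align*}
All three vanish initially because $\y_0={\bf 0}$. The first measures the
orthogonality of the residual to the previous direction, and the second
measures the conjugacy of successive directions. The propagation of such
local errors is a classical subject \cite{Paige,ST}. When $\tau=0$, the
equation $\chi=0$ is the formula of \cite{HS} for the point nearest $\x^*$
on the previous search line. The potential of \cite{KV16} is built on that
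point. The factor $1+2\tau$ is included so that $\chi$ is conserved even
when $\tau\ne0$.

Suppose $\r\ne{\bf 0}$ and let $\v=\p/\rho=\y+\r/\rho$. Expanding gives
\begin{align}
\r^T\p&=(1+\tau)\rho,\label{eq:rp}\\
\nrm{\v}^2&=\nrm{\y}^2+(1+2\tau)/\rho,\label{eq:vnorm}\\
\chi&=\ell\left[(1+2\tau)\,\r^TA^{-1}\v-F\nrm{\v}^2\right].\label{eq:chiv}
\end{align}

We claim that an error-free step from {\em any} state with
$\r,\p\ne{\bf 0}$ satisfies
\begin{equation}
(\tau^+,\sigma^+,\chi^+)=(\tau,\sigma,\chi).
\label{eq:conserve}
\end{equation}
In such a step $\alpha=\rho/a^2$, $\r^+=\r-\alpha A\p$ and $\y^+=\v$.
First, $\tau^+=(\r^T\p-\alpha a^2)/\rho=\tau$ by \eref{eq:rp}. Second,
\begin{align*}
L\sigma^+&=(\r^++\rho^+\v)^TA\v\\
&=\frac{(\r^+)^T(\alpha A\p)+\rho^+}{\alpha\rho}
&&\mbox{(since $a^2=\rho/\alpha$)}\\
&=\frac{(\r^+)^T\r}{\alpha\rho}
&&\mbox{(since $\alpha A\p=\r-\r^+$)}\\
&=\frac{a^2-\r^TA\p}{\rho}=\p^TA\y=L\sigma.
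\end{align*}
Third, we have
$$F^+=F-(1+2\tau)\alpha\rho,\qquad
(\r^+)^TA^{-1}\v=\r^TA^{-1}\v-\alpha\rho\nrm{\v}^2.$$
When these are substituted in the definition of $\chi^+$, the terms
containing $\alpha$ cancel and \eref{eq:chiv} remains. This proves
\eref{eq:conserve}.

Call a state {\em good} if $|\tau|,|\sigma|,|\chi|\le1/8$. Let
$$\gamma=\frac{\rho^2}{Fa^2},$$
which in exact CG is the relative decrease of $F$. In a good state with
$\r\ne{\bf 0}$, each conserved quantity supplies a bound. By \eref{eq:rp},
both $\nrm{\r}\nrm{\p}$ and $\sqrt F\,a$ are at least $7\rho/8$, so
\begin{equation}
\nrm{\r}\le2\nrm{\p},\qquad\gamma\le2.
\label{eq:good1}
\end{equation}
Next, $a^2=\r^TA\p+L\sigma\rho\le\sqrt{L\rho}\,a+L\rho/8$, so
\begin{equation}
a^2\le2L\rho,\qquad\mbox{that is,}\qquad\gamma\ge\frac{\rho}{2LF}.
\label{eq:good2}
\end{equation}
Finally, put $X=\sqrt{\ell F}\,\nrm{\v}$. Since
$\ell\nrm{A^{-1}\r}\le\sqrt{\ell F}$, equation \eref{eq:chiv} gives
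$X^2\le5X/4+1/8$. Hence $X^2\le2$, or
\begin{equation}
\ell F\nrm{\v}^2\le2,\qquad\mbox{that is,}\qquad
\frac{\ell\nrm{\p}^2}{a^2}\le2\gamma.
\label{eq:good3}
\end{equation}
For exact CG, \eref{eq:good3} with constant $1$ is an error bound of
Meurant and Tich\'y \cite{MT}.

By \eref{eq:good1} and \eref{eq:good2}, good states satisfy
\eref{eq:regular}. We collect the unbiased errors of the step in one scaled
vector,
$$\z=(\z^\xi,\z^\delta,z^\mu)=
\left(\frac{\sqrt L\,\bxi}{a},\ \frac{A^{-1/2}\bdel}{a},\
\frac{\mu}{a^2}\right).$$
From \eref{eq:E1}--\eref{eq:E3}, the inequality $\nu^2L\le\eta^2\ell$ and
\eref{eq:good3}, we obtain
\begin{equation}
\E_k\z={\bf 0},\qquad
\E_k\nrm{\z}^2\le3\eta^2\ell\nrm{\p}^2/a^2\le6\eta^2\gamma.
\label{eq:zvar}
\end{equation}
Thus the variance of the noise in a step is bounded by a multiple of the
progress made in that step. This is why the number of iterations will not
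appear in the accumulated variance.

The potential is
\begin{equation}
\Psi=\frac{F/F_0}{1+\ell F_0\nrm{\y}^2},\qquad\Psi_0=1.
\label{eq:potdef}
\end{equation}
In the present notation, the potential of \cite{KV16} is
$\nrm{F\y-A^{-1}\r}^2+F/\ell$. In exact CG its first term decreases by
$F^2/\rho$ per step. The growth of $\nrm{\y}^2$ by about $1/\rho$ in
\eref{eq:vnorm} plays the same role here.

\section{Analysis of one step}
\label{sec:step}

We establish the following for suitable absolute constants $C_0\ge1$ and
$0<c_0\le1/8$. Suppose the state is good, $\r\ne{\bf 0}$, $\nrm{\z}\le1/8$
and $\nu\le c_0$. Then the step does not break down,
$0<\alpha\le2\rho/a^2$, and
\begin{align}
\nrm{(\tau^+,\sigma^+,\chi^+)-(\tau,\sigma,\chi)-M\z}
&\le C_0(\nrm{\z}^2+\nu),\label{eq:step1}\\
F^+/F&\le1-\gamma/4+C_0\nrm{\z}^2.\label{eq:step2}
\end{align}
Here $M$ is a linear map of norm at most $C_0$ that is determined by the
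current state. If in addition $F\le2F_0$, then
\begin{equation}
\Psi^+\le\Psi\exp\left(-\frac1{4\sqrt\kappa}+C_0(\nrm{\z}^2+\nu)\right).
\label{eq:step3}
\end{equation}

The quantities $\tau,\sigma,\chi,\gamma,\z,\Psi$ do not change when $A$ or
$\b$ is rescaled together with the errors. We may therefore take
$L=\rho=1$ in proving \eref{eq:step1} and \eref{eq:step2}. Then
$\sqrt\gamma=1/(a\sqrt F)$, and the step can be written in terms of
\begin{align*}
\g&:=A^{1/2}\ph/a&&=A^{1/2}\p/a+A^{1/2}\z^\xi,\\
\h&:=A^{-1/2}(A\ph+\bdel)/a&&=\g+\z^\delta,\\
\lambda&:=\alpha a^2&&=(1+\theta)/(\nrm{\g}^2+z^\mu),\\
\s&:=a\r^+&&=a\r-\lambda A^{1/2}\h,\\
\w&:=A^{-1/2}\r^+/\sqrt F&&=A^{-1/2}\r/\sqrt F-\lambda\sqrt\gamma\,\h,\\
\t&:=\sqrt{\ell F}\,\y^+&&=(1+\theta')
\left(\sqrt{\ell F}\,\p+\sqrt{\ell F}\,a\,\z^\xi\right).
\end{align*}
Substituting in the definitions of the three quantities gives
\begin{align*}
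\tau^+&=(1+\theta')\left(1+\tau+a\,\r^T\z^\xi-\lambda\,\h^T\g\right),\\
\sigma^+&=(1+\theta')\,\s^TA^{1/2}\g+(1+\theta')^2\nrm{\s}^2\nrm{\g}^2,\\
\chi^+&=(1+2\tau^+)\,\w^T(\sqrt\ell A^{-1/2})\t-\nrm{\w}^2\nrm{\t}^2.
\end{align*}

Regard these nine formulas as functions of $(\z,\theta,\theta')$ on the
region $\nrm{\z},|\theta|,|\theta'|\le1/8$, with the state fixed. Every
coefficient in them is bounded by an absolute constant. The vectors
$A^{1/2}\p/a$, $\r$ and $A^{-1/2}\r/\sqrt F$ have length one. The matrices
$A^{1/2}$ and $\sqrt\ell A^{-1/2}$ have norm one. By
\eref{eq:good1}--\eref{eq:good3},
$$\sqrt\gamma\le\sqrt2,\qquad a\le\sqrt2,\qquad
\sqrt{\ell F}\,a\le\sqrt{\ell F}\,\nrm{\p}\le\sqrt2.$$
The only variable denominator is $\nrm{\g}^2+z^\mu\ge(7/8)^2-1/8>0.6$.
Hence there is no breakdown and $0<\lambda\le2$.

The functions are therefore built from a fixed number of sums, bounded
linear maps, products and inner products, and one reciprocal of a quantity
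bounded away from zero. Their first and second derivatives are bounded in
operator norm by an absolute constant, independently of $n$ and $A$. At the
origin, \eref{eq:conserve} holds. Let $M$ be the derivative of
$(\tau^+,\sigma^+,\chi^+)$ with respect to $\z$ at the origin. Then
\eref{eq:step1} follows from Taylor's theorem.

For \eref{eq:step2}, the same formulas and \eref{eq:rp} give
$\lambda=1+O(\nrm{\z}+\nu)$, $\nrm{\h}=1+O(\nrm{\z})$ and
$\h^TA^{-1/2}\r/\sqrt F=(1+\tau)\sqrt\gamma+O(\nrm{\z})$. Therefore
\begin{align*}
F^+/F=\nrm{\w}^2
&=1-2\lambda\sqrt\gamma\,\h^TA^{-1/2}\r/\sqrt F+\lambda^2\gamma\nrm{\h}^2\\
&\le1-(1+2\tau)\gamma+C\sqrt\gamma\,\nrm{\z}+C\nu\gamma
&&\mbox{(since $\gamma\le2$)}\\
&\le1-3\gamma/4+(\gamma/4+C^2\nrm{\z}^2)+\gamma/4,
\end{align*}
provided that $c_0$ is small enough. This proves \eref{eq:step2}.

We now return to the original scaling and assume $F\le2F_0$. Let
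$H=1+\ell F_0\nrm{\y}^2$ and $H'=1+\ell F_0\nrm{\v}^2$. By \eref{eq:vnorm}
and \eref{eq:good3},
\begin{equation}
H+\frac{\ell F_0}{2\rho}\le H'\le\frac{4F_0}{F},
\qquad\mbox{so}\qquad\frac{H}{H'}\le1-\frac{\ell F}{8\rho}.
\label{eq:H}
\end{equation}
By \eref{eq:E3}, $\nrm{\y^+}\ge(1-\nu)^2\nrm{\v}$, so that
$H^+\ge(1-\nu)^4H'$. It follows that
\begin{align*}
\frac{\Psi^+}{\Psi}=\frac{F^+}{F}\cdot\frac{H}{H^+}
&\le\exp\left(-\frac\gamma4-\frac{\ell F}{8\rho}+C(\nrm{\z}^2+\nu)\right)
&&\mbox{(by \eref{eq:step2}, \eref{eq:H})}\\
&\le\exp\left(-\frac{\rho}{8LF}-\frac{\ell F}{8\rho}
+C(\nrm{\z}^2+\nu)\right)
&&\mbox{(by \eref{eq:good2})}\\
&\le\exp\left(-\frac{1}{4\sqrt\kappa}+C(\nrm{\z}^2+\nu)\right).
\end{align*}
The last line eliminates $\rho$ by the arithmetic-geometric mean
inequality, as in \cite{KV16}. This proves \eref{eq:step3} after enlarging
$C_0$. We also record a consequence of \eref{eq:H} that is trivial when
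$\r={\bf 0}$: every good state with $F\le2F_0$ satisfies
\begin{equation}
(F/F_0)^2\le4\Psi.
\label{eq:Fpsi}
\end{equation}

\section{Convergence of perturbed conjugate gradient}
\label{sec:cvg}

We prove Theorem~\ref{thm:model}. Put $c=1/(32C_0)$. We may assume that
$\eta\sqrt\Lambda$ is below any fixed absolute constant, since otherwise
the theorem is vacuous for large $C$. As $K\nu\le17\eta\sqrt\Lambda$, we
may thus assume $\nu\le c_0$ and $K\nu\le c$. Then
\begin{equation}
C_0(c^2+K\nu)\le1/16.
\label{eq:small}
\end{equation}
Before step $T$, the quantity $F_k$ cannot be very small. Indeed,
$\rho_0\ge\ell F_0$, and so
\begin{equation}
F_k\ge\frac{\rho_k}{L}>\frac{\eps^2\rho_0}{\kappa L}
\ge\frac{\eps^2}{\kappa^2}F_0=4e^{-2\Lambda}F_0\qquad(k<T).
\label{eq:floor}
\end{equation}

Call step $k$ {\em active} if all earlier steps are active,
$\sum_{j<k}\nrm{\z_j}^2\le c^2\eps^2$, state $k$ is good, and
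$k<\min(T,K)$. The first two conditions ensure, by
Section~\ref{sec:step}, that state $k$ is defined. Whether step $k$ is
active is determined by the history before it. Step $0$ is active. Let $J$
be the first index that is not active.

We first bound the total variance. Inequality \eref{eq:step2} applies to
all steps $j<J-1$. With \eref{eq:small} and \eref{eq:floor} it gives
$$4e^{-2\Lambda}<\frac{F_{J-1}}{F_0}
\le2\exp\Bigl(-\frac14\sum_{j<J-1}\gamma_j\Bigr).$$
Since $\gamma_{J-1}\le2$, every outcome satisfies
\begin{equation}
\sum_{j<J}\gamma_j\le10\Lambda.
\label{eq:gsum}
\end{equation}
By \eref{eq:zvar}, it follows that
$\E\sum_{j<J}\nrm{\z_j}^2\le60\eta^2\Lambda$. The vectors $M_j\z_j$, taken
to be zero at steps that are not active, are martingale differences.
Hence $\E\nrm{\sum_{j<J}M_j\z_j}^2\le60C_0^2\eta^2\Lambda$. By Markov's
inequality, with probability at least $1-C\eta^2\Lambda/\eps^2$,
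\begin{equation}
\sum_{j<J}\nrm{\z_j}^2\le c^2\eps^2,\qquad
\Bigl\Vert\sum_{j<J}M_j\z_j\Bigr\Vert\le\frac1{16}.
\label{eq:event}
\end{equation}
We assume \eref{eq:event} from now on.

Section~\ref{sec:step} now applies to every active step, including the
last. Summing \eref{eq:step1} and using \eref{eq:small} shows that
$\nrm{(\tau_J,\sigma_J,\chi_J)}\le1/8$, so state $J$ is good. The only
remaining reason for step $J$ not to be active is that $J=\min(T,K)$.

For $k\le J$, inequalities \eref{eq:step2} and \eref{eq:small} give
$F_k\le2F_0$. Then \eref{eq:step3} gives
$\Psi_k\le2e^{-k/(4\sqrt\kappa)}$, and \eref{eq:Fpsi} gives \eref{eq:rate}.
If $J<T$, then \eref{eq:rate} and \eref{eq:floor} force
$J<16\sqrt\kappa\Lambda\le K$, which contradicts $J=\min(T,K)$. Therefore
$T=J\le K$.

It remains to prove \eref{eq:gap} and \eref{eq:path}. Multiplying
\eref{eq:step2} by $F_j$ and summing yields
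\begin{equation}
\sum_{j<T}\gamma_jF_j\le4F_0+8C_0c^2F_0\le8F_0.
\label{eq:gFsum}
\end{equation}
The recurrence gives $\b-A\xb_k-\r_k=\sum_{j<k}\alpha_j\bdel_j$. The bound
$\alpha_j\le2\rho_j/a_j^2$ gives
$$\nrm{\alpha_j\bdel_j}_{A^{-1}}\le2\nrm{\z_j}\rho_j/a_j
=2\nrm{\z_j}\sqrt{\gamma_jF_j}.$$
By Cauchy--Schwarz, \eref{eq:event} and \eref{eq:gFsum}, the sum of these
terms is at most $2c\eps\sqrt{8F_0}$, which proves \eref{eq:gap}.
Similarly, \eref{eq:E3} and \eref{eq:good3} give
$$\nrm{\alpha_j\ph_j}\le2(1+\nu)\rho_j\nrm{\p_j}/a_j^2
\le4\gamma_j\sqrt{F_j/\ell}.$$
By Cauchy--Schwarz, \eref{eq:gsum} and \eref{eq:gFsum}, the sum of these
terms is at most $4\sqrt{80\Lambda F_0/\ell}$. This proves \eref{eq:path}
and completes the proof of Theorems~\ref{thm:model} and \ref{thm:noise}.

\section{Analysis of stochastic rounding}
\label{sec:fp}

To prove Theorem~\ref{thm:main}, let $\Lambda_1=\log(2n\kappa/\eps)$ and
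$$\eta=C_1\,m\,u\sqrt{\kappa\omega}\,\Lambda_1^{3/2},
\qquad\mbox{so that}\qquad\nu\ge C_1u\Lambda_1.$$
Here $C_1$ is a large absolute constant, and the constants $C$ in the
verification of \eref{eq:E1}--\eref{eq:E3} do not depend on it. The
probability in Theorem~\ref{thm:model} is then at least a quantity of the
form \eref{eq:prob}. We may assume that $\eta/\eps$ is below any fixed
absolute constant, since otherwise \eref{eq:prob} is negative for a large
enough constant. In particular $mu$, $u\Lambda_1$ and $uK$ are small, so
\eref{eq:sum} applies to all the sums below.

Take the history before step $k$ to consist of all roundings in the
recurrence up to the computation of $\beta_{k-1}$. Let $\p_0=\b$, and let
$\p_k$ be the exact value of $\r_k+\beta_{k-1}\ph_{k-1}$. We fix a step at
which \eref{eq:regular} holds, drop its index, and go through the
operations in turn.

{\em The scalars.} By \eref{eq:sum}, a pairwise sum of squares has relative
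error at most $Cu\Lambda_1$. Hence $\alpha=(1+\theta)\rho/D$ and
$\beta=(1+\theta')\rho^+/\rho$ with $|\theta|,|\theta'|\le Cu\Lambda_1$.

{\em The direction.} By \eref{eq:sum}, the error $\bxi=\ph-\p$ has mean
zero, and
$$\nrm{\bxi}\le4u(\nrm{\r}+\nrm{\p-\r})\le20u\nrm{\p}
\qquad\mbox{(by \eref{eq:regular})}.$$
This establishes \eref{eq:E3}. It also gives $\nrm{\ph}\le2\nrm{\p}$ and
$\nrm{\ph}_A\le(1+20u\sqrt\kappa)a\le2a$.

{\em The product.} Let $\bdel'=\q-A\ph$. Given $\ph$, its entries are
independent with mean zero. Each row of $A$ has at most $m$ nonzeros and
Euclidean norm at most $L$. Hence the symmetric matrix $|A|$ of absolute
values has row sums, and therefore norm, at most $\sqrt mL$. By
\eref{eq:sum} and \eref{eq:diag},
\begin{equation}
\E_k\nrm{\bdel'}_{A^{-1}}^2
\le\frac\omega L\cdot8mu^2\cdot mL^2\cdot4\nrm{\p}^2
=32m^2u^2\kappa\omega\cdot\ell\nrm{\p}^2.
\label{eq:matvec}
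\end{equation}
The right-hand side is at most $\ell\nrm{\p}^2\le a^2$, and so
\begin{equation}
\E_k\nrm{\q}^2\le L\,\E_k\nrm{\q}_{A^{-1}}^2\le5La^2.
\label{eq:q}
\end{equation}

{\em The denominator.} We have $D=\ph^TA\ph+\mu$ with
$\mu=\ph^T\bdel'+\mu'$, where $\mu'$ is the error of the inner product.
Given $\ph$ and $\q$, the error $\mu'$ has mean zero and
$|\mu'|\le Cu\Lambda_1\nrm{\ph}\nrm{\q}$. Thus $\E_k\mu=0$. Using
$|\ph^T\bdel'|\le2a\nrm{\bdel'}_{A^{-1}}$, \eref{eq:matvec} and
\eref{eq:q}, we get
$$\E_k\mu^2\le C(m^2\omega+\Lambda_1^2)\,u^2\kappa\cdot\ell\nrm{\p}^2a^2.$$
This is the second half of \eref{eq:E2}. It also implies
$\E_kD^2\le Ca^4$.

{\em The residual.} Write $\r^+=\r-\alpha\q+\bzeta$, so that
$\bdel=\bdel'-\bzeta/\alpha$. In case of breakdown we set $\bdel=\bdel'$
and $\theta=\theta'=0$, and read $\bzeta/\alpha$ as zero. Given $\alpha$
and $\q$, the entries of $\bzeta$ are independent with mean zero, and
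$\nrm{\bzeta}\le4u(\nrm{\r}+\alpha\nrm{\q})$. Thus $\E_k\bdel={\bf 0}$,
which completes \eref{eq:E1}. Furthermore,
\begin{align*}
\E_k\nrm{\bzeta/\alpha}_{A^{-1}}^2
&\le\frac{Cu^2\omega}{L}\,\E_k\left(D^2/\rho+\nrm{\q}^2\right)
&&\mbox{(by \eref{eq:diag})}\\
&\le\frac{Cu^2\omega}{L}\left(a^4/\rho+La^2\right)
&&\mbox{(by \eref{eq:q})}\\
&\le Cu^2\omega a^2\le Cu^2\kappa\omega\cdot\ell\nrm{\p}^2
&&\mbox{(by \eref{eq:regular})}.
\end{align*}
Together with \eref{eq:matvec}, this gives the first half of \eref{eq:E2}.

Theorem~\ref{thm:model} therefore applies, and we assume its conclusions.
It remains to compare the computed $\x_k$ with the exact sum $\xb_k$ for
$k\le T$. If the summation tree has depth $h$, then \eref{eq:sum} and
\eref{eq:path} give
\begin{equation}
\nrm{\x_k-\xb_k}\le72(h+1)u\sqrt{\Lambda F_0/\ell}.
\label{eq:xsum}
\end{equation}
For pairwise summation $h+1\le C\Lambda$, and hence
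$$\nrm{\x_k-\xb_k}_A\le Cu\sqrt\kappa\,\Lambda^{3/2}\sqrt{F_0}
\le(\eps/2)\sqrt{F_0}.$$
Adding this to \eref{eq:xbar} proves Theorem~\ref{thm:main}.

For the running sum $h+1\le K$, and \eref{eq:xsum} gives the same upper
bound for $\sqrt\ell\,\nrm{\x_k-\xb_k}$. Also, the roundings in this sum
use their own randomness and do not affect the recurrence. Conditionally
on the whole recurrence, the variance bound in \eref{eq:sum} therefore
gives
$$\E\nrm{\x_T-\xb_T}_A^2\le L\cdot8Ku^2\cdot36^2\Lambda F_0/\ell
\le Cu^2\kappa^{3/2}\Lambda^2F_0.$$
With \eref{eq:xbar} and Markov's inequality, these two bounds prove the
assertions that follow Theorem~\ref{thm:main}.

\section{Grid Laplacians and lower bounds}
\label{sec:grid}

We prove the three parts of Theorem~\ref{thm:grid} in order. For (a) and
(b), the grid is $\{1,\ldots,N\}^d$ with $d\in\{2,3\}$. The matrix has
$2d$ on the diagonal and $-1$ for each pair of neighbors. Its eigenvalues
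are explicit and give $L<4d$, $\ell\le d\pi^2/N^2$ and
$\kappa=\cot^2(\pi/(2N+2))=\Theta(N^2)$.

For (a), write $A=2d(I-P)$, where $P$ is the transition matrix of simple
random walk killed on leaving the grid. Then
$2d\,(A^{-1})_{ii}=\sum_{j\ge0}(P^j)_{ii}$ is the expected number of visits
to $i$ by the walk started at $i$. This number is bounded for $d=3$, by
transience, and is $O(\log N)$ for $d=2$; see \cite[Ch.~4]{LL}. So
$\omega=O(1)$ and $\omega=O(\log N)$, respectively. For fixed $\eps$, the
failure probability in \eref{eq:prob} is $O(u^2\kappa\log^5\kappa)$, and
(a) follows.

For (b), we show that a floating-point vector cannot be very smooth.
Distinct floating-point numbers $x,x'$ satisfy
$|x-x'|\ge(u/2)\max(|x|,|x'|)$. Hence any two floating-point numbers
satisfy
$$(x-x')^2\ge(u/4)\,|x^2-(x')^2|.$$
Sum this along one grid line, including the zero boundary value at each
end. The result is at least $u/2$ times the largest squared entry on the
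line, and so at least $u/(2N)$ times the sum of the squared entries.
Summing over all lines in all $d$ directions gives
$\x^TA\x\ge du\nrm{\x}^2/(2N)$. Therefore
$$\nrm{\x-\x^*}_A^2=F_0-2\b^T\x+\x^TA\x\ge F_0-\frac{2N}{du}\nrm{\b}^2.$$

The lowest eigenvector of $A$ is a tensor product of $d$ copies of the
vector with entries $s_j=\sin(\pi j/(N+1))$. Since
$\sum_js_j\ge\sum_js_j^2\ge N/2$, the squared cosine of its angle with
$\b=\one$ is at least $2^{-d}$. Hence $F_0\ge2^{-d}\nrm{\b}^2/\ell$, and
$$\frac{\nrm{\x-\x^*}_A^2}{\nrm{\x^*}_A^2}\ge1-\frac{2^{d+1}\pi^2}{uN}.$$
If the left-hand side is at most $1/4$, then $uN\le C$. This proves (b).

For (c), let $N$ be the power of two with $1/u\le N^3<8/u$, so that
$N\ge4$. On the periodic $N\times N\times N$ grid, let $A$ have $6+4u$ on
the diagonal and $-1$ for each pair of neighbors. Let $\b=\frac32\one$.
These data are representable. We have $\ell=4u$, $L=12+4u$ and
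$\x^*=\frac{3}{8u}\one$. The eigenvalues are indexed by integer vectors
$j\in(-N/2,N/2]^3$ and are at least $4u+16\nrm{j}^2/N^2$. All diagonal
entries of $A^{-1}$ are equal, so
$$(A^{-1})_{ii}\le\frac1{4uN^3}+\frac1{16N}\sum_{j\ne0}\frac1{\nrm{j}^2}
\le C.$$

Now run CG with round-to-nearest. The spacing of floating-point numbers in
$[8,16)$ is $8u$, so the diagonal product $9+6u$ is rounded to $9+8u$. All
partial sums in a row are multiples of $8u$ of magnitude below $16$ and are
therefore exact. Thus $\q_0=8u\one$, whereas $A\b=6u\one$. Since $n$ is a
power of two, the remaining operations are exact. They give
$$\alpha_0=\frac{3}{16u},\qquad\r_1={\bf 0},\qquad
\x_1=\frac{9}{32u}\one=\frac34\x^*.$$
This completes the proof of Theorem~\ref{thm:grid}.

Lastly, we check that $\sqrt{\kappa\omega}$ is the correct scale for
products with independent errors. Let $2\le n\le\kappa$ and
$A=I-(1-1/\kappa)\one\one^T/n$, for which
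$\omega=1+(\kappa-1)/n\le2\kappa/n$. Give each entry of $A\p$ an
independent normal error of mean zero and variance $u^2\nrm{\p}^2/n$. Then
the hypothesis of Theorem~\ref{thm:noise} holds with
$\eta=u\sqrt{\kappa\omega}$. For $\b=\one$ the first denominator is
$n(1/\kappa+uZ/\sqrt n)$, where $Z$ is standard normal. If $\eta\ge1$, it
is negative whenever $Z<-\sqrt2$. So CG then breaks down at once with
probability more than $0.07$.

\section{Discussion}
\label{sec:disc}

The proof uses two facts about CG beyond the one-step decrease of a
potential. An exact step neither amplifies nor damps $\tau$, $\sigma$ and
$\chi$, so under unbiased errors they perform approximately a random walk.
And by \eref{eq:zvar}, the variance of this walk is controlled by the
decrease of $\log F_k$. The computed products themselves need not be
accurate in the Euclidean norm.

Karimi and Vavasis proposed monitoring their potential to detect
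inexactness, and observed that doing so requires the solution. The
quantities $\tau$ and $\sigma$ involve only vectors that the algorithm
holds and an estimate of $L$, so they may serve as a partial diagnostic.
The third quantity, $\chi$, involves $A^{-1}$ and is not available in this
way.

Some restrictions should be kept in mind. A rounding error made once in
storing $A$ is repeated in every product, and it can change the solution
completely when $u\kappa>1$. The proof does allow $A$ to be held in higher
precision, provided that each product of an entry of $A$ with an entry of
$\ph_k$ is rounded stochastically from its exact value. We have assumed
ideal random bits and have ignored the exponent range, which is narrow in
some low-precision formats. We have not analyzed rounding errors inside a
preconditioner.

The constant $1/16$ in \eref{eq:main2} is far from the constant in the
Chebyshev bound, and the failure probability comes from second moments
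only. We have not tried to optimize either. It remains open whether the
Euclidean error relative to $\nrm{\x^*}$ obeys a bound like
\eref{eq:main3} for every right-hand side. It would also be useful to know
which other forms of CG, such as the pipelined variants, have enough
conserved quantities for the present argument.

\begin{thebibliography}{99}

\bibitem{Simons}
N.~Amsel et al.
Linear systems and eigenvalue problems: open questions from a Simons
workshop. arXiv:2602.05394, 2026.

\bibitem{BCM}
T.~Bake, E.~Carson, and Y.~Ma.
Forward and backward error bounds for a mixed precision preconditioned
conjugate gradient algorithm. arXiv:2510.11379, 2025.

\bibitem{CHM}
M.~P. Connolly, N.~J. Higham, and T.~Mary.
Stochastic rounding and its probabilistic backward error analysis.
{\em SIAM J. Sci. Comput.}, 43:A566--A585, 2021.

\bibitem{CrG}
M.~Croci and M.~B. Giles.
Effects of round-to-nearest and stochastic rounding in the numerical
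solution of the heat equation in low precision.
{\em IMA J. Numer. Anal.}, 43:1358--1390, 2023.

\bibitem{GSTT}
S.~Gratton, E.~Simon, D.~Titley-Peloquin, and Ph.~L. Toint.
Minimizing convex quadratic with variable precision conjugate gradients.
arXiv:1807.07476, 2018.

\bibitem{Greenbaum}
A.~Greenbaum.
Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences.
{\em Linear Algebra Appl.}, 113:7--63, 1989.

\bibitem{HS}
M.~R. Hestenes and E.~Stiefel.
Methods of conjugate gradients for solving linear systems.
{\em J. Res. Nat. Bur. Standards}, 49:409--436, 1952.

\bibitem{KV16}
S.~Karimi and S.~Vavasis.
A unified convergence bound for conjugate gradient and accelerated
gradient. arXiv preprint, May 2016.

\bibitem{KV17}
S.~Karimi and S.~Vavasis.
A single potential governing convergence of conjugate gradient,
accelerated gradient and geometric descent. arXiv:1712.09498, 2017.

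\bibitem{LL}
G.~F. Lawler and V.~Limic.
{\em Random Walk: A Modern Introduction}.
Cambridge University Press, 2010.

\bibitem{MBT}
S.~F. McCormick, J.~Benzaken, and R.~Tamstorf.
Algebraic error analysis for mixed-precision multigrid solvers.
{\em SIAM J. Sci. Comput.}, 43:S392--S419, 2021.

\bibitem{MT}
G.~Meurant and P.~Tich\'y.
Approximating the extreme Ritz values and upper bounds for the $A$-norm of
the error in CG. {\em Numer. Algorithms}, 82:937--968, 2019.

\bibitem{MMS}
C.~Musco, C.~Musco, and A.~Sidford.
Stability of the Lanczos method for matrix function approximation.
In {\em Proc. ACM-SIAM Symposium on Discrete Algorithms}, 2018.

\bibitem{Paige}
C.~C. Paige.
Accuracy and effectiveness of the Lanczos algorithm for the symmetric
eigenproblem. {\em Linear Algebra Appl.}, 34:235--258, 1980.

\bibitem{SS}
V.~Simoncini and D.~B. Szyld.
Theory of inexact Krylov subspace methods and applications to scientific
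computing. {\em SIAM J. Sci. Comput.}, 25:454--477, 2003.

\bibitem{Sinha}
M.~Sinha.
Finite-precision symmetric Krylov methods: exact rounding examples, block
Paige identities, and a variable-block Lanczos model.
arXiv:2609.08066, 2026.

\bibitem{ST}
Z.~Strako\v{s} and P.~Tich\'y.
On error estimation in the conjugate gradient method and why it works in
finite precision computations.
{\em Electron. Trans. Numer. Anal.}, 13:56--80, 2002.

\bibitem{vdES}
J.~van den Eshof and G.~L.~G. Sleijpen.
Inexact Krylov subspace methods for linear systems.
{\em SIAM J. Matrix Anal. Appl.}, 26:125--153, 2004.

\end{thebibliography}
\end{document}
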